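# What Is the Second Chain Worth? A Sharp Episode-Length Threshold for Multichain Average-Reward TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Chen, Paschalidis and Olshevsky recently proposed an average-reward Temporal Difference (TD) method that samples two Markov chains. We ask whether the second chain is ever necessary. It can be, once the chain has several recurrent classes, each with its own unknown average reward. A second sample from the same class then gives mean-square error $O(1/(\eta^2T))$ after $T$ transitions, where $\eta$ is the condition number. Without it, learning a linearly realizable value function from stationary episodes of length $H$ has an exact threshold at $H\eta=2$. Above the threshold, the asymptotic minimax error is $\Theta(1/((\eta-2/H)^2T))$. At the threshold, it decays as $T^{-1/2}$. Below it, two problems with different solutions can produce identically distributed features and rewards. One family of TD updates attains the minimax error in all three regimes, up to a logarithmic factor that stays bounded for fixed $H$. The bounds do not involve the dimension, the number of classes, or a mixing time.

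## 1 Introduction

Data for policy evaluation often come from a population of users, patients or machines, each observed for a short time. Every member has its own long-run reward rate, while the relative value of a state is described by shared features. The pooled process is *multichain*: it has many recurrent classes, and the average reward, or gain, depends on the class.

The difficulty is that the gain is no longer one scalar that can be estimated separately. Every episode may have a different gain, correlated with its features. Estimating that gain within the episode leaves a bias that further episodes do not remove.

The convergence theory of average-reward linear TD assumes a single class [2, 3, 4, 5]. Recent multichain methods [6, 7, 8] work with individual states and with the decomposition of the chain into classes. We know of no earlier finite-sample theory of multichain TD with linear features.

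Our starting point is the double-chain algorithm of Tian, Chen, Paschalidis and Olshevsky [1]. They study irreducible chains, and use the second chain to obtain quadratic dependence on the condition number. Their update never estimates the gain, and we observe that it does not need the gain to be constant. This raises the question of how long a single trajectory must be to replace the second chain.

The closest ideas come from econometrics, where a class-dependent gain is a *fixed effect* and the bias above is the Nickell bias [9]. Our single-chain update borrows the standard remedy, which is to difference the residuals and use earlier observations as instruments [10, 11, 12]. That theory assumes a rank condition on the instruments. We determine exactly when the condition number guarantees identification, by instruments or by any other method.

There are further related results. Feedback from outcomes to covariates, which our lower bound exploits, is known to destroy identification in nonlinear panel models at every panel length [13]. Fourth-root rates occur in autoregressive panels at a unit root [14]. Fixed effects have also been used in off-policy evaluation [15].

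**Table 1.** Mean-square error after $T$ transitions, for bounded $\|\theta^*\|$. The last three rows are minimax rates for realizable problems as $T\to\infty$. The subscript $H$ allows constants to depend on $H$; Theorem 4.5 gives that dependence up to a logarithm.

| Reference | Chain | Data | Error |
|---|---|---|---|
| [1] | irreducible | two chains | $\tilde O(\eta^{-2}T^{-1})$, for their $\eta$ |
| Theorem 4.1 | multichain | two chains | $O(\eta^{-2}T^{-1})$ |
| Theorem 4.5 | multichain | one chain, $H\eta>2$ | $\Theta((\eta-2/H)^{-2}T^{-1})$ |
| Theorem 4.5 | multichain | one chain, $H\eta=2$ | $\Theta_H(T^{-1/2})$ |
| Theorem 4.5 | multichain | one chain, $H\eta<2$ | $\Theta_H((2-H\eta)^2)$ |

Our contributions are the following.

- **An exact threshold.** Giving up the second chain costs exactly $2/H$ in the condition number.
- **Lower bounds for all estimators.** They hold with a single $\pm1$ feature and $\pm1$ rewards.
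- **A critical rate.** At the threshold, adding a small, deliberately biased term to the update gives the optimal rate $T^{-1/2}$.
- **Tabular and linear settings.** Both are covered by last-iterate bounds, without projections or variance reduction.

## 2 Preliminaries

### 2.1 Markov Reward Processes

A fixed policy generates $(r_t,s_{t+1})$ from the current state $s_t$ in a finite set $S$. Rewards may be random and correlated with the next state, and $|r_t|\le1$. Let $P$ be the transition matrix and $R$ the vector of mean rewards.

Fix a stationary distribution $\mu$, discard the states outside its support, and let $D=\mathrm{diag}(\mu)$. Then $S$ is a disjoint union of recurrent classes, which may be periodic.

### 2.2 The Gain and the Relative Value Function

Let $P_\infty$ be the matrix whose row $s$ is $\mu$ conditioned on the class of $s$. In the inner product $\langle f,h\rangle_D=f^\top Dh$, it is the orthogonal projection onto functions that are constant on each class. The gain is $g=P_\infty R$. The relative value function is the unique solution of
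$$W^*+g=R+PW^*,\qquad P_\infty W^*=0.$$

### 2.3 Linear Function Approximation

The feature matrix $\Phi$ has rows $\phi(s)^\top$, where $\phi(s)\in\mathbb R^d$ and $\|\phi(s)\|\le1$. Along a stationary trajectory, write $\phi_t=\phi(s_t)$. For $x\in\mathbb R^d$, write $V_t=\phi_t^\top x$ and
$$\mathcal D_k(x)=\tfrac12\mathbb E(V_k-V_0)^2=\mathbb E[V_0(V_0-V_k)].\tag{1}$$
Thus $\mathcal D_1(x)=\|\Phi x\|_{\rm Dir}^2$ is the squared Dirichlet seminorm. It equals $x^\top Ax$ for $A=\Phi^\top D(I-P)\Phi$. This is the gradient-splitting identity of [16, 17].

Let $\mathcal N$ be the set of $x$ for which $\Phi x$ is constant on each class, and assume $\mathcal N\ne\mathbb R^d$. Throughout, $\eta$ and $\lambda$ are positive numbers such that
$$\mathcal D_1(x)\ge\eta\|x\|^2,\qquad \mathcal D_1(x)\ge\lambda\|(I-P_\infty)\Phi x\|_D^2\qquad\text{for all }x\perp\mathcal N.\tag{2}$$
Both are at most $2$, and $\lambda=\eta$ is always allowed. The largest valid $\eta$ is the *condition number*. For a tabular irreducible chain, it is the quantity $\eta_2$ of [1].

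The TD fixed point is the unique $\theta^*\perp\mathcal N$ with $A\theta^*=\Phi^\top D(R-g)$; see Appendix A. Define
$$\mathrm{err}(\theta)=\mathrm{dist}(\theta,\theta^*+\mathcal N)^2,\qquad B=1+2\|\theta^*\|,$$
$$\rho=R-g+(P-I)\Phi\theta^*,\qquad \varepsilon=\|\rho\|_D.$$
The problem is *realizable* if $\varepsilon=0$. Equivalently, the features represent $W^*$ up to a constant on each class.

### 2.4 Sampling

We compare two kinds of data.

1. **Double-chain sampling.** We see $N$ independent tuples $(s_0,r_0,s_1,\hat s)$ with $s_0\sim\mu$. Given $s_0$, the state $\hat s$ is drawn independently from $P_\infty(s_0,\cdot)$. With one class, this is the i.i.d. model of [1].
2. **Single-chain sampling.** We see $N$ independent episodes $(s_0,r_0,\dots,r_{H-1},s_H)$ with $s_0\sim\mu$ and $H\ge2$.

With one class, any other episode supplies a valid $\hat s$. A separation therefore requires several classes.

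Let $\mathcal M(\eta)$ consist of all realizable problems, of any size, with condition number at least $\eta$ and $\|\theta^*\|\le1$. Define
$$\mathcal R(N,H,\eta)=\inf_{\hat\theta}\ \sup_{\mathcal M(\eta)}\ \mathbb E\,\mathrm{err}(\hat\theta),$$
where the estimator is given $S$, $\Phi$ and $N$ single-chain episodes. The letters $c,C$ denote positive absolute constants.

## 3 Algorithms

Write $\delta_t(\theta)=r_t+(\phi_{t+1}-\phi_t)^\top\theta$. Each iteration below uses a fresh tuple or episode.

### 3.1 Double-Chain Algorithm

The update direction of [1] is $\delta_0(\theta)\phi_0-(r_0+\phi_0^\top\theta)\phi(\hat s)$. In our setting its mean is
$$\Phi^\top D(I-P+P_\infty)(W^*-\Phi\theta).\tag{3}$$
All the gains cancel at once. The term $(\phi_0^\top\theta)\phi(\hat s)$ serves to fix the additive constants. We measure error modulo these constants, so we omit it:
$$\theta_{n+1}=\theta_n+\alpha_n\big(\delta_0(\theta_n)\phi_0-r_0\phi(\hat s)\big).\tag{4}$$

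### 3.2 Single-Chain Algorithm

Within an episode, the gain cancels from $\delta_j-\delta_{j+k}$. In a realizable problem, this difference at $\theta^*$ has conditional mean zero given $s_j$. We average over positions $j$ and give every lag $k$ the same weight:
$$u(\theta)=\frac1H\sum_{k=1}^{H-1}\frac1{H-k}\sum_{j=0}^{H-1-k}\big(\delta_j(\theta)-\delta_{j+k}(\theta)\big)\phi_j.$$
Near the threshold we also use
$$v(\theta)=(\phi_0-\phi_H)\,\frac1H\sum_{t=0}^{H-1}\delta_t(\theta),$$
which need not have mean zero at $\theta^*$. For a weight $\beta\ge0$, the algorithm is
$$\theta_{n+1}=\theta_n+\alpha_n\big(u(\theta_n)+\beta v(\theta_n)\big).\tag{5}$$

## 4 Main Results

### 4.1 Convergence of the Double-Chain Method

Our first result adapts the i.i.d. analysis of [1] and serves as the benchmark. It does not require realizability.

**Theorem 4.1 (Double chain).** *Run (4) with $\alpha_n=2/(\eta(n+n_0))$ and $n_0=8/\eta$. Then*
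$$\mathbb E\,\mathrm{err}(\theta_N)\le\Big(\frac{n_0}{N+n_0}\Big)^2\mathrm{err}(\theta_0)+\frac{32B^2}{\eta^2N}.$$

### 4.2 Convergence of the Single-Chain Method

**Theorem 4.2 (Single chain, above the threshold).** *Suppose $H\lambda>2$, and let $\kappa=1-2/(H\lambda)$. Run (5) with $\beta=0$, $\alpha_n=2/(\kappa\eta(n+n_0))$ and $n_0=192/(\kappa^2\eta)$. Then*
$$\mathbb E\,\mathrm{err}(\theta_N)\le\Big(\frac{n_0}{N+n_0}\Big)^2\mathrm{err}(\theta_0)+\frac{96B^2}{(\kappa\eta)^2NH}+\frac{17\varepsilon^2}{(\kappa\eta)^2}.$$
*If $P$ is reversible, the same conclusion holds for every $H\ge2$ with $\kappa=\lambda/4$.*

Taking $\lambda=\eta$ gives $\kappa\eta=\eta-2/H$. For the remaining results, put
$$\xi=H\eta-2,\qquad \xi_\pm=\max\{\pm\xi,0\},\qquad \ell=\min\{H,\log(2NH)\},$$
$$L=\min\big\{8H,\sqrt{32H\log(32NH)}\big\}.\tag{6}$$
Note that $\ell\ge1$, $L\ge\max\{16,\sqrt H\}$ and $L^2\le96H\ell$.

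**Theorem 4.3 (Single chain, at and below the threshold).** *Let $\beta=\xi_-/2+N^{-1/4}$. If $\beta L\le1$, run (5) from $\theta_0=0$ with $\alpha_n=2H/(\beta(n+n_0))$ and $n_0=100H/\beta^2$. Otherwise set $\theta_N=0$. For every problem in $\mathcal M(\eta)$,*
$$\mathbb E\,\mathrm{err}(\theta_N)\le C\ell H\big(\xi_-^2+N^{-1/2}\big).$$

### 4.3 Lower Bounds and the Minimax Error

**Theorem 4.4 (Non-identifiability).** *If $H\eta<2$, there are two problems in $\mathcal M(\eta)$, with $d=1$ and*
$$\theta^*=0\qquad\text{and}\qquad\theta^*=(2-H\eta)/256,$$
*in which $(\phi_0,r_0,\dots,r_{H-1},\phi_H)$ has the same distribution. Both have $H$ aperiodic classes and satisfy $\mu^\top\Phi=0$ and $W^*=\Phi\theta^*$.*

Because $\mu^\top\Phi=0$, our condition number on these problems equals the quantity $\eta_1$ of [1]. By (3), the unmodified double-chain update has the correct fixed point in both.

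**Theorem 4.5 (Minimax error).** *Let $H\ge2$ and $0<\eta\le2$.*

1. *If $H\eta>2$, then*
$$\frac{c}{(\eta-2/H)^2}\le\liminf_{N\to\infty}NH\,\mathcal R\le\limsup_{N\to\infty}NH\,\mathcal R\le\frac{C}{(\eta-2/H)^2}.$$
2. *If $H\eta\le4$, then for every $N\ge1$,*
$$\frac c\ell\,\Psi\le\mathcal R\le C\ell\,\Psi,\qquad\text{where}\quad \Psi=\min\Big\{1,\ H\xi_-^2+\frac H{N\xi_+^2+\sqrt N}\Big\}.$$

Since $\ell\le H$, this gives the last three rows of Table 1. The lower bounds allow the estimator to see the states, and for that purpose the state space grows with $N$.

**Remark (Realizability).** Without realizability, no episode length replaces the second chain. Take states $(\sigma,\zeta)\in\{\pm1\}^2$, where $\sigma$ flips with probability $p$ and $\zeta$ is redrawn uniformly at each step. Let $\mu$ be uniform, $\phi=(\sigma+\zeta)/2$ and $r=\sigma/4$. The condition number is $(1+2p)/4$. For $p=0$ we have $\theta^*=0$, whereas for $p>0$ we have $\theta^*=1/(2+4p)$. The two laws of the data are within total variation $NHp$, and $p$ can be arbitrarily small.

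### 4.4 Proof Idea

The equal weights in $u$ make its mean telescope. For a realizable problem and $x=\theta-\theta^*$,
$$-x^\top\mathbb E\,u(\theta)=\mathcal D_1(x)-\frac1H\mathcal D_H(x).$$
The single-chain update is therefore a gradient splitting of a *difference* of two Dirichlet forms. Since $\mathcal D_H(x)\le2\|x\|^2$, at most $2/H$ of the condition number is lost.

The full amount is lost only when $V_H=-V_0$, as for a square wave of half-period $H$. In that case the end of the episode is predictable from its start, and the bias of $v$ vanishes. So $v$ is accurate precisely where $u$ is weak. Balancing its squared bias, of order $\beta^2$, against a variance of order $1/(\beta^2N)$ gives the critical rate.

For the lower bound, we start from a square wave whose flips are slightly delayed at random. We let the delay depend on the recent reward noise, so that changing $\theta^*$ adds to the likelihood a *derivative with respect to the gain*. Integrating by parts over the distribution of gains turns that derivative into a correlation between the gain and the feature. The same data are then explained by $\theta^*=0$. Gauss quadrature makes this identity exact with finitely many classes.

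## 5 A Numerical Example

A small version of the construction in Appendix D can be checked by hand. Take $H=2$, $a=1/2$, $b=0$ and $\vartheta=1/64$. Use two equally likely classes $z=\pm1/2$, and replace $16Hz$ by $4z$, which preserves identity (15) for quadratics.

Both problems have condition number $2/3$, and their fixed points are $0$ and $1/64$. In both, $(\phi_0,\phi_1,\phi_2)$ is one of the six sign strings with at most one flip. Its joint probability with $(r_0,r_1)\in\{\pm1\}^2$ is
$$\frac1{24}\Big(1+\frac{r_0r_1}{64}+\chi\,\frac{r_0+r_1}{32}\Big),$$
where $\chi$ is the common sign if the string is constant, and $0$ otherwise.

## 6 Conclusion

In a multichain problem, a second chain can carry information that no number of short episodes provides. For realizable problems, single episodes suffice for uniformly consistent estimation exactly when $H\ge2/\eta$. The rate is $1/T$ exactly when the inequality is strict.

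Our results assume that episodes start in stationarity, so they do not cover transient states. We leave open whether the logarithmic gap in Theorem 4.5 can be closed, and whether the threshold changes when the number of classes is much smaller than $H$.

## A Basic Facts and Analysis of the Double-Chain Algorithm

### A.1 The Fixed Point and the Error Recursion

If $x\in\mathcal N$, then $\Phi x=P_\infty\Phi x$. The projection $P_\infty$ is self-adjoint, with $P_\infty(I-P)=0$ and $P_\infty(R-g)=0$. Hence $x^\top A=0$ and $x^\top\Phi^\top D(R-g)=0$. So $\mathcal N^\perp$ contains both the range of $A$ and the vector $\Phi^\top D(R-g)$. By (2), $A$ is injective on $\mathcal N^\perp$. Thus $\theta^*$ exists and is unique.

From now on, $x$ denotes the projection of $\theta-\theta^*$ onto $\mathcal N^\perp$, so that $\mathrm{err}(\theta)=\|x\|^2$. Components in $\mathcal N$ do not affect TD errors, and $g$ is constant along an episode. Therefore
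$$\delta_t(\theta)=g(s_0)+\rho(s_t)+M_t+V_{t+1}-V_t,\tag{7}$$
where $M_t=\delta_t(\theta^*)-\mathbb E[\delta_t(\theta^*)\mid s_t]$ is a martingale difference with $\mathbb EM_t^2\le B^2$.

For an update $\theta^+=\theta+\alpha w$ and any fixed $x^\circ\in\mathcal N^\perp$, expanding the square gives
$$\mathbb E\|x^+-x^\circ\|^2\le\|x-x^\circ\|^2+2\alpha(x-x^\circ)^\top\mathbb Ew+\alpha^2\mathbb E\|w\|^2.\tag{8}$$
The expectation is over the fresh sample. We take $x^\circ=0$ except in Appendix C.

**Lemma A.1.** *Let $\gamma>0$, $n_0\ge2$ and $\alpha_n=2/(\gamma(n+n_0))$. Suppose $e_n,K_1,K_2\ge0$ and $e_{n+1}\le(1-\alpha_n\gamma)e_n+\alpha_n^2K_1+\alpha_n\gamma K_2$. Then*
$$e_n\le\Big(\frac{n_0}{n+n_0}\Big)^2e_0+\frac{4K_1}{\gamma^2(n+n_0)}+K_2.$$

*Proof.* Use induction. With $m=n+n_0$, the inductive step follows from $(1-2/m)m^{-2}\le(m+1)^{-2}$ and $(m-1)m^{-2}\le(m+1)^{-1}$. ∎

### A.2 Proof of Theorem 4.1

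Let $w$ be the direction in (4). We have $\mathbb E[r_0\phi(\hat s)]=(P_\infty\Phi)^\top DR=\Phi^\top Dg$, so $\mathbb Ew=-Ax$. Also $\|w\|\le2B+|V_1-V_0|$, so $\mathbb E\|w\|^2\le8B^2+4\mathcal D_1(x)$. Since $\alpha_n\le1/4$, inequalities (8) and (2) give
$$\mathbb E\|x^+\|^2\le(1-\alpha_n\eta)\|x\|^2+8\alpha_n^2B^2.$$
Apply Lemma A.1 with $\gamma=\eta$. ∎

## B Analysis of the Single-Chain Algorithm Above the Threshold

**Lemma B.1.** *For every $\theta$,*
$$x^\top\mathbb Eu\le-\mathcal D_1(x)+\frac{\mathcal D_H(x)}H+\sqrt8\,\varepsilon\|x\|,$$
$$(\mathbb E\|u\|^2)^{1/2}\le B\sqrt{8/H}+\sqrt8\,\varepsilon+4\sqrt{\mathcal D_1(x)}.$$
*If $\varepsilon=0$, the first inequality is an equality and $\mathbb Eu(\theta^*)=0$.*

*Proof.* Collecting coefficients gives $u=\frac1H\sum_{t=0}^{H-1}\psi_t\delta_t$, where
$$\psi_t=\omega_t\phi_t-\sum_{j<t}\frac{\phi_j}{H-t+j},\qquad \omega_t=\sum_{i=t+1}^{H-1}\frac1i.$$
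The vector $\psi_t$ depends only on $s_0,\dots,s_t$. We have $\sum_t\psi_t=0$, because $u$ contains only differences of TD errors. Moreover, $\|\psi_t\|\le\omega_t+\omega_{H-1-t}$ and
$$\sum_t\omega_t^2=\sum_{i,i'=1}^{H-1}\frac1{\max\{i,i'\}}\le2H.$$
Hence $\sum_t(\omega_t+\omega_{H-1-t})^2\le8H$.

Now substitute (7). The gain cancels, and three parts remain.

- By orthogonality of martingale differences, the part containing $M_t$ has mean zero and second moment at most $8B^2/H$.
- By Cauchy–Schwarz, the part containing $\rho$ has second moment at most $\frac8H\sum_t\mathbb E\rho(s_t)^2=8\varepsilon^2$.
- In the same way, the part containing $V_{t+1}-V_t$ has second moment at most $16\mathcal D_1(x)$.

By stationarity and (1), the inner product of the last part with $x$ has expectation
$$\frac1H\sum_{k=0}^{H-1}\mathbb E\big[V_0\big((V_1-V_0)-(V_{k+1}-V_k)\big)\big]=-\mathcal D_1(x)+\frac{\mathcal D_H(x)}H.$$
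Here we included the term $k=0$, which is zero. Adding the three parts proves the lemma. ∎

### B.1 Proof of Theorem 4.2

**Step 1: Drift.** We claim that $\mathcal D_1-\mathcal D_H/H\ge\kappa\mathcal D_1$. Put $f=(I-P_\infty)\Phi x$. Subtracting class constants does not change increments, so
$$\mathcal D_H(x)\le2\|f\|_D^2\le2\mathcal D_1(x)/\lambda.$$
This proves the claim for $\kappa=1-2/(H\lambda)$.

Suppose instead that $P$ is reversible. For $\zeta\in[-1,1]$,
$$1-\frac1H\sum_{k=0}^{H-1}\zeta^k\ge\frac{1-\zeta}4.$$
Indeed, the left side is at least $\frac{H-1}H(1-\zeta)$ for $\zeta\ge0$, and at least $1-1/H$ for $\zeta<0$. Multiplying by $1-\zeta$ and applying the spectral theorem gives $\mathcal D_1-\mathcal D_H/H\ge\frac14\|(I-P)f\|_D^2$. Finally,
$$\mathcal D_1=\langle f,(I-P)f\rangle_D\le\sqrt{\mathcal D_1/\lambda}\,\|(I-P)f\|_D,$$
so $\|(I-P)f\|_D^2\ge\lambda\mathcal D_1$. This proves the claim for $\kappa=\lambda/4$.

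**Step 2: Recursion.** Lemma B.1 gives $\mathbb E\|u\|^2\le48\mathcal D_1+24B^2/H+24\varepsilon^2$. Let $\gamma=\kappa\eta\le2$. For $\alpha\le\kappa/96$, inequality (8) yields
$$\mathbb E\|x^+\|^2\le\big(1-\tfrac32\alpha\gamma\big)\|x\|^2+2\sqrt8\,\alpha\varepsilon\|x\|+24\alpha^2\big(B^2/H+\varepsilon^2\big).$$
Use $2\sqrt8\,\varepsilon\|x\|\le\gamma\|x\|^2/2+16\varepsilon^2/\gamma$ and $24\alpha\le1/\gamma$. Lemma A.1 then applies with $K_1=24B^2/H$ and $K_2=17\varepsilon^2/\gamma^2$. ∎

## C Analysis of the Single-Chain Algorithm Near the Threshold

We prove Theorem 4.3. Note first that
$$\beta^2L^2\le C\ell H(\xi_-^2+N^{-1/2}).\tag{9}$$
If $\beta L>1$, the error is at most $1$, and (9) finishes the proof.

Assume $\beta L\le1$. Then $\beta\le\min\{1/16,H^{-1/2}\}$ and $H\eta\ge2-2\beta\ge1$. In $\mathcal M(\eta)$ we also have $\rho=0$, $|\delta_t(\theta^*)|\le B\le3$ and $|M_t|\le4$.

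**Step 1: Mean field.** Write the projection of $\mathbb E[u+\beta v]$ onto $\mathcal N^\perp$ as $h_\beta-A_\beta x$. Let $\bar M=\frac1H\sum_tM_t$. Stationarity and $g(s_0)=g(s_H)$ give $\mathbb E[g(s_0)(\phi_0-\phi_H)]=0$. Also $\mathbb E[\bar MV_0]=0$. By (7) and Lemma B.1, for all $x\in\mathcal N^\perp$,
$$x^\top A_\beta x=\mathcal D_1(x)-\frac{1-2\beta}H\mathcal D_H(x),\qquad x^\top h_\beta=-\beta\,\mathbb E[\bar M(V_0+V_H)].\tag{10}$$
Define the slack $q(x)=2\|x\|^2-\mathcal D_H(x)$, which lies in $[0,2\|x\|^2]$. Since
$$\frac{2(1-2\beta)}{H\eta}\le\frac{1-2\beta}{1-\beta}\le1-\beta,$$
we obtain
$$x^\top A_\beta x\ge\beta\mathcal D_1(x)+\frac{q(x)}{2H}\ge\frac{\beta\|x\|^2}H+\frac{q(x)}{2H}.\tag{11}$$
In particular, $A_\beta x^\circ=h_\beta$ has a unique solution $x^\circ\in\mathcal N^\perp$.

**Step 2: The slack controls the bias.** We have $|V_0+V_H|+|V_0-V_H|=2\max\{|V_0|,|V_H|\}\le2\|x\|$. Thus, for $x\ne0$,
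$$\mathbb E|V_0+V_H|\le\mathbb E\,\frac{4\|x\|^2-(V_0-V_H)^2}{2\|x\|}=\frac{q(x)}{\|x\|}.$$
The event $|\bar M|>L/H$ is empty if $L=8H$. Otherwise, by Azuma's inequality, its probability is at most $2e^{-L^2/(32H)}=1/(16NH)$. Splitting the expectation in (10) along this event gives
$$|x^\top h_\beta|\le\frac\beta H\Big(\frac{L\,q(x)}{\|x\|}+\frac{\|x\|}N\Big).\tag{12}$$
Suppose $\|x^\circ\|>2\beta L$. Then (11) and (12) at $x^\circ$ force $\|x^\circ\|\le1/N\le\beta$, a contradiction. Hence $\|x^\circ\|\le2\beta L$. By (10) and (12),
$$\mathcal D_1(x^\circ)\le\frac{3\beta L\|x^\circ\|+2\|x^\circ\|^2}H\le\frac{14}H.\tag{13}$$

**Step 3: Second moment.** We have $\|v\|\le6+2|V_H-V_0|/H$, so $(\mathbb E\|v\|^2)^{1/2}\le6+2\sqrt{2\mathcal D_1(x)}$. Lemma B.1, the triangle inequality for $\sqrt{\mathcal D_1}$, and (13) give
$$(\mathbb E\|u+\beta v\|^2)^{1/2}\le5\sqrt{\mathcal D_1(x)}+\frac{15}{\sqrt H}\le5\sqrt{\mathcal D_1(x-x^\circ)}+\frac{34}{\sqrt H}.$$

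**Step 4: Combine.** The stepsizes satisfy $\alpha_n\le\beta/50$. By (8) and (11),
$$\mathbb E\|x^+-x^\circ\|^2\le\Big(1-\frac{\alpha_n\beta}H\Big)\|x-x^\circ\|^2+\frac{C\alpha_n^2}H.$$
Initially $\|x_0-x^\circ\|\le3$. Lemma A.1 with $\gamma=\beta/H$ therefore gives
$$\mathbb E\|x_N-x^\circ\|^2\le\frac{CH}{\beta^2N}\le\frac{CH}{\sqrt N}.$$
The theorem follows from $\|x_N\|^2\le2\|x_N-x^\circ\|^2+8\beta^2L^2$ and (9). ∎

## D Construction of Indistinguishable Problems

In this appendix, $L$ is any number in $[16,8H]$. Let $\varpi=2e^{-L^2/(32H)}$ if $L<8H$, and let $\varpi=0$ if $L=8H$.

**Proposition D.1.** *Suppose $\xi<2$, $a>0$, $b\in[0,1]$, and*
$$\frac b8-a\ge\frac\xi2,\qquad 0<\vartheta\le\min\Big\{\frac18,\frac{aH}{16L}\Big\}.\tag{14}$$
*Then $\mathcal M(\eta)$ contains two problems with the same state space and the same $\pm1$ feature, whose fixed points are $0$ and $\vartheta$. The two laws of the features and rewards in $N$ episodes are within total variation*
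$$NH\varpi+\sqrt{\frac N2\Big(\frac{8\vartheta^2b^2}H+3H\varpi\Big)}.$$

### D.1 Proof of Proposition D.1

**Step 1: The classes.** We use three standard properties of the $H$-point Gauss quadrature rule for the standard normal law [18].

- It is a probability distribution that integrates polynomials of degree at most $2H-1$ exactly.
- Its nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{H-1}$. They therefore lie in $[-2\sqrt H,2\sqrt H]$.
- It does not overestimate the integral of a smooth function whose derivative of order $2H$ is nonnegative.

Applying the last property to $\cosh(t\,\cdot)$ and using Markov's inequality shows that the rule puts mass at most $2e^{-t^2/2}$ outside $[-t,t]$.

Divide the nodes by $4\sqrt H$ to obtain a distribution $\pi$ on $H$ points $z\in[-\frac12,\frac12]$. Then $\pi(|16Hz|>L)\le\varpi$. Since $H+1\le2H-1$, Gaussian integration by parts gives
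$$\sum_z\pi(z)f'(z)=\sum_z\pi(z)\,16Hz\,f(z)\qquad\text{for every polynomial }f\text{ of degree at most }H.\tag{15}$$

**Step 2: A delayed square wave.** Consider the following stationary process of signs. Call it *armed* when its last $H$ signs agree. The next sign flips with probability $p=1/(1+aH)$ when the process is armed, and with probability $b/H$ otherwise. Let $F$ be the law of $H+1$ consecutive signs $\sigma=(\sigma_0,\dots,\sigma_H)$. It is invariant under $\sigma\mapsto-\sigma$.

The mean length of a run of equal signs is
$$m=\sum_{j=0}^{H-1}(1-b/H)^j+aH(1-b/H)^{H-1}\le H(1+a-b/8)\le H(1-\xi/2).$$
Here we used $(1-b/H)^j\le1-jb/(2H)$ for $j\le H$. The stationary flip probability is $1/m$, and
$$2/m\ge2(1+\xi/2)/H=\eta.\tag{16}$$

**Step 3: Two laws on windows.** For $y\in\{\pm1\}^H$, define
$$U_z(y)=\prod_{t=0}^{H-1}\frac{1+zy_t}2,\qquad \Lambda_z(y)=\partial_z\log U_z(y)=\sum_{t=0}^{H-1}\frac{y_t}{1+zy_t}.$$
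Under $U_z$, the summands are independent, centered, and bounded by $2$. Let $\Lambda'_z$ be the sum without its last term. Hoeffding's inequality gives
$$U_z(|\Lambda_z|>L)\le\varpi,\qquad U_z(|\Lambda_z'|>L-2)\le\varpi.\tag{17}$$
When $L=8H$, both events are empty.

Let $[\,\cdot\,]$ denote clipping to $[-L,L]$. Let $\chi(\sigma)$ be the common sign if all $H+1$ signs agree, and $0$ otherwise. With $\nu=8\vartheta/(aH)$, set
$$Q^0_z(\sigma,y)=F(\sigma)U_z(y)\big(1+\nu\chi(\sigma)[16Hz]\big),$$
$$Q^1_z(\sigma,y)=F(\sigma)U_z(y)\big(1+\nu\chi(\sigma)[\Lambda_z(y)]\big).$$
By (14), $\nu L\le1/2$, so the last factors lie in $[\frac12,\frac32]$. Since $\chi$ has mean zero under $F$, both are probability laws.

Apply (15) to $f(z)=U_z(y)$. Without clipping, the mixtures $\sum_z\pi(z)Q^0_z$ and $\sum_z\pi(z)Q^1_z$ would be equal. Since $|\Lambda_z|\le2H$ and $|16Hz|\le8H$, the two tail bounds show that the actual mixtures are within total variation
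$$\tfrac12\nu(2H+8H)\varpi\le H\varpi.\tag{18}$$

**Step 4: The Markov chains.** Under each $Q^i_z$, the prefix $(\sigma_0,\dots,\sigma_{H-1},y_0,\dots,y_{H-2})$ has the same law as the suffix $(\sigma_1,\dots,\sigma_H,y_1,\dots,y_{H-1})$. This holds for $F\otimes U_z$ by stationarity. It holds for the added signed measure because that measure is supported on constant sign strings and is symmetric in the coordinates of $y$.

A state $s$ of problem $i$ consists of $z$ and a prefix of positive probability. Its feature is $\phi(s)=\sigma_{H-1}$. A transition draws $(y_{H-1},\sigma_H)$ from $Q^i_z$ conditionally on the prefix, keeps $z$, and moves to the suffix.

Let $\mu$ draw $z$ from $\pi$ and then draw the prefix from $Q^i_z$. The equality of marginals shows that $\mu$ is stationary. The state $s_{H-1}$, together with the next draw, records all $H+1$ features of an episode and all $H$ values of $y$ drawn during it. Given $z$, these variables therefore have law $Q^i_z$.

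Since $\chi$ vanishes on windows containing a flip, the flip probability is still $1/m$. The condition number of both problems is thus $2/m$, which is at least $\eta$ by (16).

**Step 5: The rewards.** Given the trajectory, the rewards are independent signs. On a transition out of $s$, the reward has mean $y_{H-1}/4$ in problem 0, and mean $y_{H-1}/4+\Delta(s)$ in problem 1. Here
$$\Delta(s)=-\mathbb E_{Q^1_z}\Big(\frac{y_{H-1}-z}4+\vartheta(\sigma_H-\sigma_{H-1})\ \Big|\ s\Big).$$
These means are valid because $|\Delta|\le\frac38+\frac14$.

Under $Q^0_z$, the vector $y$ has law $U_z$ and is independent of $\sigma$. Hence $R=z/4$ in problem 0. In problem 1, the definition of $\Delta$ gives $R=z/4+\vartheta(I-P)\phi$. Both problems are therefore realizable, with gain $z/4$, and their fixed points are $0$ and $\vartheta$.

**Step 6: The correction is small.** At an unarmed state, $\chi=0$ for both values of $\sigma_H$. Thus $\Delta(s)=2\vartheta b\,\phi(s)/H$.

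Now take an armed state with sign $\varsigma$ and $|\Lambda_z'|\le L-2$, so that no clipping occurs. Write $y$ for $y_{H-1}$. Up to normalization, the conditional weights are
$$p\,\frac{1+zy}2\quad\text{for a flip},\qquad (1-p)\,\frac{1+zy}2\Big(1+\nu\varsigma\Big(\Lambda'_z+\frac y{1+zy}\Big)\Big)\quad\text{for no flip}.$$
We have $\sum_y\frac{1+zy}2(y-z)=0$ and $\sum_y\frac y2(y-z)=1$. The expectation defining $\Delta(s)$ is therefore proportional to
$$-2\vartheta\varsigma p+\tfrac14(1-p)\nu\varsigma.$$
This is zero, since $1-p=aHp$ and $\nu=8\vartheta/(aH)$.

By (17), the remaining armed states have stationary mass at most $\frac32\varpi$. Hence, in problem 1,
$$\mathbb E_\mu\Delta^2\le\frac{4\vartheta^2b^2}{H^2}+\frac32\varpi.\tag{19}$$

**Step 7: Compare the observations.** Introduce an intermediate experiment, with the chain of problem 1 and the reward rule of problem 0. By (18), its features and rewards over $N$ episodes are within total variation $NH\varpi$ of those of problem 0.

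The KL divergence from a sign of mean $\pm\frac14+\Delta$ to one of mean $\pm\frac14$ is at most their $\chi^2$ divergence, which is $\frac{16}{15}\Delta^2\le2\Delta^2$. Conditioning on the trajectories, the KL divergence from problem 1 to the intermediate experiment is at most $2NH\,\mathbb E_\mu\Delta^2$. Now apply (19), Pinsker's inequality and the triangle inequality. ∎

### D.2 Proof of Theorem 4.4

Take $L=8H$, $b=0$, $a=\xi_-/2$ and $\vartheta=a/128=(2-H\eta)/256$. Then (14) holds, and the bound in Proposition D.1 is zero.

For each $z$, every state can reach the state whose $\sigma$ and $y$ entries all equal $+1$, and that state has a self-loop. All states are recurrent, since they have positive stationary mass. So each $z$ gives exactly one class, and it is aperiodic.

In problem 0, $W^*=0$. In problem 1 there is no clipping, and $\Lambda_z$ is centered under $U_z$. The signs therefore have law $F$ in every class, so $P_\infty\phi=0$ and $W^*=\vartheta\phi$. This gives $\mu^\top\Phi=0$ in problem 1. The same holds in problem 0, because the observed laws agree. ∎

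## E Proof of Theorem 4.5

### E.1 Upper Bounds

For $\xi>0$, apply Theorem 4.2 with $\lambda=\eta$ and $\theta_0=0$. Then $\kappa\eta=\xi/H$ and $n_0=192\eta H^2/\xi^2$, so
$$\mathcal R\le\Big(\frac{n_0}{N+n_0}\Big)^2+\frac{864H}{N\xi^2}.$$
This proves the upper bound in part 1. If $H\eta\le4$, the first term is at most $n_0/N\le768H/(N\xi^2)$. Combining this with Theorem 4.3 and the trivial bound $\mathcal R\le1$ proves the upper bound in part 2.

### E.2 Lower Bounds

We first show that observing the states does not help.

**Lemma E.1.** *Suppose two problems in $\mathcal M(\eta)$ share a state space and a $\pm1$ feature, and have fixed points $0$ and $\vartheta$. If their features and rewards over $N$ episodes are within total variation $5/8$, then $\mathcal R\ge\vartheta^2/16$.*

*Proof.* Replace each state by $k$ copies, and draw the copy index uniformly and independently at every step. This preserves realizability, the fixed point and the condition number. Then rename the states by a uniformly random permutation that preserves $\phi$. Every resulting problem lies in $\mathcal M(\eta)$ and has the same $S$ and $\Phi$.

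The $N(H+1)$ copy indices are distinct except with probability at most $N^2(H+1)^2/k$. This event is independent of the features and rewards. Given this event and the trajectories, the observed names are uniformly random distinct names with the prescribed signs, in both problems.

For large $k$, the laws of the full data, averaged over the permutation, are therefore within total variation $3/4$. We have $t^2+(t-\vartheta)^2\ge\vartheta^2/2$ for every $t$. Integrating against the minimum of the two laws shows that the two averaged risks sum to at least $\vartheta^2/8$. ∎

Choose $L$ as in (6), so that $NH\varpi\le1/16$. Given $a>0$ and $b\in[0,1]$ with $b/8-a\ge\xi/2$, take
$$\vartheta^2=\min\Big\{\frac1{64},\ \frac{a^2H^2}{256L^2},\ \frac H{32Nb^2}\Big\},$$
where the last entry is omitted if $b=0$. The bound in Proposition D.1 is then at most $\frac1{16}+\frac12$. Lemma E.1 and $L^2\le96H\ell$ give
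$$\mathcal R\ge c\min\Big\{1,\ \frac{Ha^2}\ell,\ \frac H{Nb^2}\Big\}.\tag{20}$$

**Case 1: $\xi<0$.** Take $a=\xi_-/2$ and $b=0$. Then $\mathcal R\ge c\min\{1,H\xi_-^2/\ell\}$.

**Case 2: $\xi\le1/8$, of either sign.** Take $a=\max\{\xi_+/2,N^{-1/4}/16\}$ and $b=16a\le1$. Then $b/8-a=a\ge\xi/2$, and (20) gives
$$\mathcal R\ge\frac c\ell\min\Big\{1,\frac H{N\xi_+^2+\sqrt N}\Big\}.$$
If $\xi>0$ is fixed and $N$ is large, then $a=\xi/2$. Since $\ell\le H$, the last entry in (20) is eventually the smallest. Hence $\liminf_N N\mathcal R\ge cH/\xi^2$.

**Case 3: $\xi>1/8$.** Use two states, with $\phi=\pm1$ and flip probability $\eta/2$. The condition number is $\eta$, and $(I-P)\phi=\eta\phi$. Give the rewards values $\pm1$, with mean $0$ in one problem and mean $\vartheta\eta\phi(s)$ in the other, where
$$\vartheta^2=\min\Big\{\frac14,\frac1{2NH\eta^2}\Big\}.$$
The fixed points are $0$ and $\vartheta$. The KL divergence between the laws of the data is at most $NH\vartheta^2\eta^2\le1/2$, so their total variation is at most $1/2$. Since $H\eta=2+\xi\le17\xi$, Lemma E.1 gives $\mathcal R\ge c\min\{1,H/(N\xi^2)\}$.

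Cases 2 and 3 prove the lower bound in part 1, because $H^2/\xi^2=(\eta-2/H)^{-2}$. For part 2, use the larger of the bounds in Cases 1 and 2 when $\xi<0$, and use Case 2 or Case 3 otherwise. ∎
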